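# The Sharp Lipschitz Modulus of Gaussian Mixture Scores in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of diffusion models often assume a Lipschitz score, and Gaussian mixtures are the standard test of that assumption. Existing Lipschitz bounds for a $k$-mixture either require a lower bound on the density or grow linearly in $\log k$ or in the dimension $d$. In this paper, we treat mixtures with arbitrary weights, means and covariances $\Sigma_i\succeq\sigma\,\mathrm{Id}$. We construct a function $L$ such that the score $s$ satisfies
$$\|s(x)-s(y)\|\le \max\{L(x),L(y)\}\,\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d,$$
and whose root mean square is $O(\min\{d,\log k\}^{3/4}/\sigma)$. We prove that this order is optimal, and we determine the optimal order of every higher moment of $L$. In particular, the score has a Lipschitz constant sublinear in $\min\{d,\log k\}$ on a set carrying 99% of the mass. We also obtain sharp moment bounds for all higher derivatives of the score. The results hold at every time of the diffusion process, and we apply them to coupled trajectories and Langevin correctors.

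## 1 Introduction

Diffusion models [HJA20, SSK+21] generate data by following the scores of noised versions of the target distribution. Many convergence guarantees depend polynomially on a Lipschitz constant of these scores [CCL+23a, CLL23, CCL+23b]. It is therefore useful to know the size of this constant for concrete data models.

Liang, Shi, Song and Zhou [LSSZ24] studied this question for a $k$-mixture of Gaussians $p$ whose covariances have eigenvalues in $[\sigma,\sigma_{\max}]$. They consider points with $p(x)\ge\gamma$ and $\beta\le\|x-\mu_i\|\le R$ for all $i$. Their main result is the Lipschitz constant
$$\frac1\sigma+\frac{2R^2}{\gamma^2\sigma^2}\,(M_0^2+M_0)\,e^{-\beta^2/(2\sigma_{\max})},\tag{1}$$
where $M_0$ is the largest peak of a component density.

The number $k$ does not appear in Eq. (1), but the bound is large at typical points. Even for one standard Gaussian, covering half of the mass forces $M_0^2/\gamma^2\ge e^{d-1}$. Some restriction on the points is unavoidable, since a mixture with unequal covariances need not have a globally Lipschitz score [VCK25].

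Later work obtained high-probability bounds of order $\log k$ for a common spherical covariance [JL24, LCW25], and of order at most $d$, up to logarithms, in general [CCDR26]. We remove the restriction on the covariances and show that linear growth is not the right order on most of the mass.

**Our contribution.** Write $D_*:=\max\{1,\min\{d,\log k\}\}$.

- We prove a Lipschitz inequality for every pair of points, with a modulus whose $L^q(p)$ norm is $O((D_*^{1-1/(2q)}+q)/\sigma)$. This is optimal up to an absolute constant for all $k\ge2$, $d\ge1$ and $q\ge2$ (Theorem 3.3). The bound involves none of $R,\beta,\gamma,\sigma_{\max},M_0$.
- We deduce that the score is $O(D_*^{3/4}/\sigma)$-Lipschitz on 99% of the mass, and show that $\Omega(D_*^{2/3}/\sigma)$ can be necessary (Corollary 3.4). Thus the constant can be independent of $k$ or of $d$, but not of both.
- We determine the worst-case $L^q(p)$ norm, $q\ge2$, of every derivative of the score (Theorem 3.5).
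- In the level-set setting of [LSSZ24], we replace the factor $\gamma^{-2}$ by a logarithm (Proposition 3.6).

| Reference | Covariances | Quantity controlled | Bound when $\sigma=1$ |
|---|---|---|---|
| [LSSZ24] | arbitrary | Lipschitz constant on a level set | Eq. (1) |
| [JL24, LCW25] | common, spherical | local smoothness, inverse-polynomial failure probability $\delta$ | $O(\log(k/\delta))$ |
| [CCDR26] | arbitrary | local smoothness, with high probability | $\widetilde O(d_\star)$, with intrinsic dimension $d_\star\le d$ |
| Theorem 3.3 | arbitrary | all-pairs Lipschitz modulus, in $L^2(p)$ | $\Theta(D_*^{3/4})$ |
| Corollary 3.4 | arbitrary | Lipschitz constant on mass $1-\delta$ | $O(\min\{D_*^{3/4}/\sqrt\delta,\ D_*+\log\frac1\delta\})$ |

*Table 1: Smoothness bounds for the score of a $k$-mixture of Gaussians.*

**Other studies of smoothness at a fixed noise level.** Dytso et al. [DBT+18] bound the mean squared Frobenius norm of the posterior covariance in a Gaussian channel by $O(d^2)$. The closest recent work is [Reg26]. Its Proposition 5.1 gives the sharp dependence of the posterior covariance on $d$, and the paper also studies short spatial displacements.

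We have seen only excerpts of that preprint. We therefore claim no novelty for single-point derivative bounds stated in terms of $d$ alone, or for the use of random codes in lower bounds. Our contributions are the all-pairs inequality and the sharp dimension-free dependence on $\log k$ for arbitrary covariances. A moment bound on the Hessian does not by itself control pairs, because the segment between two typical points can cross a region of very small mass.

## 2 Related Work

**Diffusion samplers.** Dimension-free rates for spherical mixtures appear in [LCW25, AB26]. High-accuracy and query-optimal samplers for general data appear in [CCDR26, CCC+26]. The lower bound of [XP26] uses random codes. As described in [CCC+26], the posterior covariance of such a code has a brief spike of order $d$. The same spike drives our lower bounds.

**Mixtures of Gaussians.** Chen, Kontonis and Shah [CKS24] use the fact that components with distant parameters hardly interact in the score. Lemma C.1 is an exponential-moment form of this principle with no upper bound on the covariances. The Jensen step in Proposition 3.6 is known for location mixtures [JZ09].

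**Pointwise Lipschitz inequalities.** Inequalities of the form in Definition 3.2 are associated with Hajłasz [Haj96]. Dimension-free versions hold for Gaussian measures and under curvature lower bounds [ABT18], which general mixtures lack. Our proof adapts the usual argument for co-coercivity of smooth convex gradients, a property due to Baillon and Haddad [BH77]. Conditioning on noisier observations is a standard device in stochastic localization. The radius in Lemma B.2 is a variant of Otelbaev's function from spectral theory.

**Roadmap.** Section 3 states the smoothness results. Section 4 transfers them to the diffusion process, and Section 5 gives applications. Section 6 lists the external tools, and Section 7 concludes. The proofs are in the appendix.

## 3 Lipschitz Modulus of Mixtures of Gaussians

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Id}$ for the identity matrix. The letters $C,c$ denote positive absolute constants that may change between lines. Subscripts indicate dependence on parameters.

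**Definition 3.1 (Mixture and complexity).** Let $p=\sum_{i=1}^k\alpha_iN_i$, where $\alpha_i>0$, $\sum_i\alpha_i=1$, and $N_i$ is the density of $\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$. Assume $\Sigma_i\succeq\sigma\,\mathrm{Id}$ for some $\sigma>0$. We define
$$s:=\nabla\log p,\qquad H:=2\log\sum_i\sqrt{\alpha_i},\qquad D:=\max\{1,\min\{d,H\}\}.$$

The Rényi entropy $H$ is at most $\log k$, so $D\le D_*$. We call $p$ *spherical* if it has at most $k$ components, all with covariance $\sigma\,\mathrm{Id}$.

**Definition 3.2 (Lipschitz modulus).** A Borel function $L:\mathbb R^d\to[0,\infty)$ is a Lipschitz modulus of $s$ if
$$\|s(x)-s(y)\|\le\max\{L(x),L(y)\}\,\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d.$$
We write $L_\delta(p)$ for the infimum of the Lipschitz constants of $s|_\Omega$ over Borel sets $\Omega$ with $p(\Omega)\ge1-\delta$.

**Main properties.** The upper bounds below are proved in Appendix E, and the lower bounds in Appendix F.

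**Theorem 3.3 (Main result).** *For every mixture in Definition 3.1, the score has a Lipschitz modulus $L$ such that*
$$\|L\|_{L^q(p)}\le\frac C\sigma\big(D^{1-\frac1{2q}}+q\big)\qquad\text{for all }q\ge2.$$
*Conversely, for all $k\ge2$, $d\ge1$ and $q\ge2$, there is a spherical mixture for which every Lipschitz modulus satisfies*
$$\|L\|_{L^q(p)}\ge\frac c\sigma\big(D_*^{1-\frac1{2q}}+q\big).$$

**Corollary 3.4 (Lipschitz constant on most of the mass).** *Let $0<\delta\le1/2$. Every mixture in Definition 3.1 satisfies*
$$L_\delta(p)\le\frac C\sigma\min\Big\{\frac{D^{3/4}}{\sqrt\delta},\ D+\log\frac1\delta\Big\}.$$
*For all $k\ge2$ and $d\ge1$, some spherical mixture satisfies*
$$L_\delta(p)\ge\frac c\sigma\Big(\min\big\{(D_*/\delta)^{2/3},D_*\big\}+\log\frac1\delta\Big).$$
*In particular, the worst case is $\Theta((D_*+\log(1/\delta))/\sigma)$ whenever $\delta\le D_*^{-1/2}$.*

**Theorem 3.5 (All derivatives).** *Fix an integer $m\ge2$ and a real $q\ge2$. Every mixture in Definition 3.1 satisfies*
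$$\big(\mathbb E_p\|\nabla^m\log p\|^q\big)^{1/q}\le C_{m,q}\,\sigma^{-m/2}D^{\frac m2-\frac1{2q}}.$$
*For $m\ge3$ this also holds in Frobenius norm. For $m=2$ we have*
$$\mathbb E_p\|\nabla^2\log p\|_F^2\le(d+CD^{3/2})/\sigma^2.\tag{2}$$
*For all $k\ge2$ and $d\ge1$, some spherical mixture satisfies the reverse of the first inequality, with $c_{m,q}$ and $D_*$ in place of $C_{m,q}$ and $D$.*

**Proposition 3.6 (Level sets).** *Let $M:=\sum_i\alpha_iN_i(\mu_i)\le M_0$. If $p(x),p(y)\ge\gamma>0$, then*
$$\|s(x)-s(y)\|\le\frac{4+2\log(M/\gamma)}{\sigma}\,\|x-y\|.$$

**Remark 3.7 (Proof idea).** Take $\sigma=1$. We find a random vector $u$ of length $O(\sqrt D)$ with two properties. The curvature of $\log p$ along $u$ controls the Lipschitz modulus, and the sample still has Gaussian noise of constant variance after $u$ is revealed.

On a line parallel to $u$, the function $\log p$ is convex up to a quadratic, and its slope typically varies by $O(\sqrt D)$. The mean curvature on the line is therefore $O(\sqrt D)$. Multiplying by $\|u\|^2$ gives $D^{3/2}$.

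## 4 Mixtures Along the Diffusion Process

Let $p_0=\sum_i\alpha_i\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i\succeq\sigma_0\,\mathrm{Id}$ and $\sigma_0\ge0$. The forward process has marginals $x_t=a_tx_0+b_tz$, where $z$ is an independent standard Gaussian. As observed in [LSSZ24], conditioning on the component gives
$$p_t=\sum_i\alpha_i\,\mathcal N(a_t\mu_i,\ a_t^2\Sigma_i+b_t^2\,\mathrm{Id}).$$

The weights do not change, so neither does $D$. Section 3 therefore applies to $p_t$ with
$$\sigma_t:=a_t^2\sigma_0+b_t^2,$$
provided $\sigma_t>0$. For the Ornstein–Uhlenbeck process, $a_t=e^{-t}$ and $b_t^2=1-e^{-2t}$, so $\sigma_t\ge\min\{\sigma_0,1\}$ at all times.

## 5 Main Results for Application

Fix $t$ with $\sigma_t>0$, and write $s_t:=\nabla\log p_t$. Both results are proved in Appendix G.

### 5.1 Coupled trajectories

Solver analyses compare the score at an exact iterate and at a numerical one. The next bound allows arbitrary dependence between the two.

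**Theorem 5.1.** *Let $0<\delta\le1/2$ and $\Lambda:=C\sigma_t^{-1}\min\{D^{3/4}/\sqrt\delta,\ D+\log(1/\delta)\}$.*

1. *If the laws of $X$ and $X'$ are each within total variation distance $\epsilon$ of $p_t$, then $\|s_t(X)-s_t(X')\|\le\Lambda\|X-X'\|$ with probability at least $1-2\delta-2\epsilon$.*
2. *Some globally $\Lambda$-Lipschitz vector field equals $s_t$ on a set of $p_t$-mass at least $1-\delta$.*

### 5.2 Langevin corrector

The overdamped corrector in [CCL+23b] runs at one noise level, so time-averaged smoothness bounds do not control it directly.

**Theorem 5.2.** *Suppose $\mathbb E_{p_t}\|\widehat s-s_t\|^2\le\epsilon_0^2$. Let $\widehat X_0\sim p_t$ and $\widehat X_{l+1}=\widehat X_l+h\widehat s(\widehat X_l)+\sqrt{2h}\,z_l$, with independent standard Gaussians $z_l$. Then*
$$\mathrm{KL}\big(p_t\,\|\,\mathrm{law}(\widehat X_N)\big)\le\frac{Nh}2\Big(\epsilon_0^2+\frac{h\,(d+CD^{3/2})}{\sigma_t^2}\Big).$$

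For $\log k\le d^{2/3}$, this bound has the same order as the bound for a single Gaussian.

## 6 Tools From Previous Work

These results are needed only for Section 5.

**Fact 6.1 (Kirszbraun [Kir34]).** A $\Lambda$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a $\Lambda$-Lipschitz extension to $\mathbb R^d$.

**Fact 6.2 (Entropy of a drift [Leh13]).** Let $W$ be a Brownian motion on $[0,h]$, and let $v$ be progressively measurable. The KL divergence of the law of $W+\int_0^\cdot v_r\,dr$ from Wiener measure is at most $\frac12\mathbb E\int_0^h\|v_r\|^2dr$.

**Fact 6.3 (Reversible diffusions [BGL14]).** Let $dX_r=\nabla\log p(X_r)\,dr+\sqrt2\,dW_r$ be non-explosive, with $p$ smooth and positive and $X_0\sim p$. For smooth $f$ with $f,\nabla f\in L^2(p)$,
$$\mathbb E(f(X_r)-f(X_0))^2\le2r\,\mathbb E_p\|\nabla f\|^2.$$
This is the spectral theorem for the generator, combined with $1-e^{-a}\le a$.

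## 7 Conclusion

We have determined, up to absolute constants, all moments of order $q\ge2$ of the best Lipschitz modulus for Gaussian mixture scores in the worst case. They depend only on $q$, on $\min\{d,\log k\}$, and on the smallest covariance eigenvalue. Unequal covariances can destroy global Lipschitz continuity, but they do not change these worst-case orders.

# Appendix

**Roadmap.**

- Appendix A states what remains open.
- Appendix B fixes notation and proves three elementary lemmas.
- Appendix C treats two Gaussians.
- Appendix D treats $k$ Gaussians and proves the key $D^{3/2}$ estimate.
- Appendix E assembles the upper bounds.
- Appendix F proves the lower bounds.
- Appendix G proves the applications.

## A Limitations

For a fixed failure probability $\delta$, Corollary 3.4 leaves a gap between the exponents $2/3$ and $3/4$. We do not determine the moments of order $q<2$. We also do not claim a new end-to-end query complexity for sampling.

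## B Preliminary

Dividing the sample by $\sqrt\sigma$ reduces Section 3 to the case $\sigma=1$. We assume this in Appendices B–F.

### B.1 Basic identities

We define
$$P_i:=\Sigma_i^{-1},\qquad s_i(x):=-P_i(x-\mu_i),\qquad w_i:=\alpha_iN_i/p,\qquad r_i:=s_i-s,$$
$$\bar P:=\sum_iw_iP_i,\qquad B:=\sum_iw_ir_ir_i^\top,\qquad \Delta_{ij}(x):=\|s_i(x)-s_j(x)\|^2+\|P_i-P_j\|_F^2.$$
Here $0\prec P_i\preceq\mathrm{Id}$. Differentiation gives $s=\sum_iw_is_i$ and $\nabla w_i=w_ir_i$. Hence
$$\nabla^2\log p=B-\bar P\succeq-\mathrm{Id}.\tag{3}$$
Since each $\log N_i$ is quadratic,
$$\log p(x+h)-\log p(x)-\langle s(x),h\rangle=\log\sum_iw_i(x)\,e^{\langle r_i(x),h\rangle-\frac12h^\top P_ih}.\tag{4}$$
The functions $s$, $r_i$ and $B$ grow at most polynomially.

### B.2 Elementary lemmas

The first lemma turns a second moment and an exponential moment into all moments.

**Lemma B.1.** *If $f\ge0$, $\mathbb Ef^2\le C_0D^{3/2}$ and $\mathbb Ee^{f/C_0}\le e^{2D}$, then $\|f\|_{L^q}\le C(D^{1-1/(2q)}+q)$ for all $q\ge2$. Here $C$ depends only on $C_0$.*

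*Proof.* If $f>4C_0D$, then $f^q\le(2C_0q)^qe^{f/(2C_0)}\le(2C_0q)^qe^{f/C_0-2D}$. Therefore
$$\mathbb Ef^q\le(4C_0D)^{q-2}\,\mathbb Ef^2+(2C_0q)^q.$$
Taking $q$-th roots gives the claim. ∎

The second lemma controls how quickly a convex function leaves its tangent line.

**Lemma B.2.** *Suppose the following conditions hold.*

- *$\phi\in C^2(\mathbb R)$, $\phi''\ge1$, and $\phi''$ grows at most polynomially.*
- *$\rho(t)>0$ is the solution of $\phi(t+\rho)-\phi(t)-\rho\phi'(t)=1$.*
- *$T$ is a centered Gaussian with variance in $[1/3,1]$.*

*Then, for every $a\in\mathbb R$,*
$$\mathbb E\big[\rho(T)^{-2}+\phi''(T)\big]\le C\big(\mathbb E(\phi'(T)-a)^2\big)^{1/2}.$$

*Proof.* Put $b(t):=t+\rho(t)$. Taylor's formula gives
$$\int_t^\infty(b(t)-y)_+\,\phi''(y)\,dy=1.\tag{5}$$
For $b>t$, the integral $\int_t^b(b-y)\phi''(y)\,dy$ decreases in $t$ and strictly increases in $b$. Thus $b(t)$ is continuous and nondecreasing. Also $\rho\le\sqrt2$, because $\phi''\ge1$.

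Fix $y$, and let $\psi(r):=b(y-r)-y$ for $r\ge0$. This function is nonincreasing and $\psi(0)>0$, so $\psi(r_0)=r_0$ for some $r_0>0$. Since $\rho(y-r)=r+\psi(r)$, we obtain
$$\int_0^\infty\frac{\psi(r)_+}{\rho(y-r)^2}\,dr\le\int_0^{r_0}\frac{dr}{r_0}+\int_{r_0}^\infty\frac{r_0}{r^2}\,dr=2.\tag{6}$$
The integrand on the left vanishes for $r\ge\sqrt2$.

Let $g$ be the density of $T$, and let $g^*(y):=g((|y|-\sqrt2)_+)$. Then $g(t)\le g^*(y)$ whenever $|t-y|\le\sqrt2$. We have
$$\begin{aligned}
\mathbb E[\rho(T)^{-2}+\phi''(T)]&\le3\int\phi''g^*\\
&=-3\int(\phi'-a)\,(g^*)'\\
&\le3\Big(\int(\phi'-a)^2g\Big)^{1/2}\Big(\int\frac{((g^*)')^2}{g}\Big)^{1/2},
\end{aligned}$$
where the first step multiplies Eq. (5) by $g(t)\rho(t)^{-2}$, integrates in $t$ and applies Eq. (6), the second is integration by parts, and the third is Cauchy–Schwarz. The last integral is bounded uniformly over the allowed variances. ∎

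The third lemma is a standard comparison of means through the Hellinger affinity.

**Lemma B.3.** *Let $w,w'$ be probability vectors and $\omega:=\sum_i\sqrt{w_iw_i'}$. Suppose $f$ has means $m,m'$ and variances at most $\Lambda$ under $w,w'$. Then $\omega^2(m'-m)^2\le4\Lambda(1-\omega^2)$.*

*Proof.* We have
$$\omega(m'-m)=\langle\sqrt{w'},(f-m)\sqrt w\rangle-\langle\sqrt w,(f-m')\sqrt{w'}\rangle.$$
The vector $(f-m)\sqrt w$ is orthogonal to $\sqrt w$ and has norm at most $\sqrt\Lambda$. The component of $\sqrt{w'}$ orthogonal to $\sqrt w$ has norm $\sqrt{1-\omega^2}$. So the first inner product has absolute value at most $\sqrt{\Lambda(1-\omega^2)}$. The second is symmetric. ∎

## C Two Gaussians

Two components overlap only where their scores and precisions are close. The next lemma makes this quantitative with no dependence on the dimension.

**Lemma C.1.** *For all $i,j$, we have $\int\sqrt{N_iN_j}\,e^{\Delta_{ij}/80}\,dx\le1$.*

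*Proof.* Let $S:=(P_i+P_j)/2$ and $V:=\frac12S^{-1/2}(P_i-P_j)S^{-1/2}$. Then $S\preceq\mathrm{Id}$ and $\|V\|<1$.

The function $\sqrt{N_iN_j}$ equals a constant $\omega$ times the density of $\mathcal N(x_0,S^{-1})$, where $s_i(x_0)+s_j(x_0)=0$. Put $b:=s_i(x_0)$. Evaluating at $x_0$ gives
$$\omega=\det(\mathrm{Id}-V^2)^{1/4}\,e^{-\frac14b^\top(\Sigma_i+\Sigma_j)b}\le e^{-\|V\|_F^2/4-\|b\|^2/2}.$$

With $z:=S^{1/2}(x-x_0)$, we have $s_i(x)-s_j(x)=2b-2S^{1/2}Vz$. Hence
$$\Delta_{ij}(x)\le8\|b\|^2+8\|Vz\|^2+4\|V\|_F^2.$$
For standard Gaussian $z$, we have $\mathbb Ee^{\|Vz\|^2/10}=\det(\mathrm{Id}-V^2/5)^{-1/2}\le e^{\|V\|_F^2/5}$. The integral is therefore at most
$$\exp\Big(\big(\tfrac1{10}-\tfrac12\big)\|b\|^2+\big(\tfrac15+\tfrac1{20}-\tfrac14\big)\|V\|_F^2\Big)\le1.\qquad∎$$

## D General Mixtures of $k$ Gaussians

### D.1 An envelope of order $D$

**Lemma D.1.** *There is a continuous function $K\ge1$ with $\mathbb E_pe^K\le e^{2D}$ such that, for all $x,y$:*

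1. *$\sum_{i,j}w_i(x)w_j(x)\,e^{\Delta_{ij}(x)/80}\le e^{K(x)}$;*
2. *$\|s(x)-s(y)\|\le C\big(\|x-y\|+\sqrt{K(x)}+\sqrt{K(y)}\big)$.*

*Proof.* **Case $d\le H$.** Set
$$K:=1+\frac d{80}+\log\sum_iw_ie^{\|s_i\|^2/20}.$$
Under $N_i$, the vector $s_i$ has law $\mathcal N(0,P_i)$. Hence $\mathbb E_pe^K\le e^{1+d/80}\,0.9^{-d/2}\le e^{2D}$.

Part 1 follows from $\Delta_{ij}\le2\|s_i\|^2+2\|s_j\|^2+d$ and Cauchy–Schwarz. Part 2 follows from $\|s\|^2\le20K$, which is Jensen's inequality.

**Case $H<d$.** Set
$$K:=1+\log\sum_{i,j}\sqrt{w_iw_j}\,e^{\Delta_{ij}/80}.$$
Lemma C.1 gives $\mathbb E_pe^K\le e\sum_{i,j}\sqrt{\alpha_i\alpha_j}\le e^{2D}$. Part 1 is immediate.

For Part 2, let $K^*:=\max\{K(x),K(y)\}$. Choose $i$ maximizing $w_i(x)$ and $j$ maximizing $w_j(y)$. At $x$ we have $w_l\le\sqrt{w_iw_l}$ for all $l$. Consequently, at $x$,
$$1\le w_i\Big(\sum_l\sqrt{w_l}\Big)^2\le w_ie^{K^*},\qquad\|r_i\|^2\le80\log\sum_lw_le^{\Delta_{il}/80}\le80K^*.$$
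The same bounds hold for $j$ at $y$.

The function $\ell:=\log(w_i/w_j)$ is quadratic, with gradient $s_i-s_j$. Dividing the inequality $\sqrt{w_iw_j}\,e^{\Delta_{ij}/80}\le e^{K^*}$ by $w_i$ at $x$, and by $w_j$ at $y$, gives
$$\ell(x)\ge\frac{\|\nabla\ell(x)\|^2}{40}-4K^*,\qquad-\ell(y)\ge\frac{\|\nabla\ell(y)\|^2}{40}-4K^*.$$
Since $\ell$ is quadratic, $\ell(x)-\ell(y)=\frac12\langle\nabla\ell(x)+\nabla\ell(y),x-y\rangle$. Adding the two inequalities therefore yields $\|\nabla\ell(x)\|\le C(\|x-y\|+\sqrt{K^*})$. Part 2 now follows from
$$s(x)-s(y)=-r_i(x)+\nabla\ell(x)-P_j(x-y)+r_j(y).\qquad∎$$

Let $\xi_i:=\|r_i\|^2+\|P_i-\bar P\|_F^2$. Convexity gives $\xi_i\le\sum_jw_j\Delta_{ij}$. Part 1 and Jensen's inequality then give
$$\sum_iw_ie^{\xi_i/80}\le e^K,\qquad\|B\|_F\le\operatorname{tr}B\le80K.\tag{7}$$

### D.2 A direction chosen from noisy observations

**Definition D.2.** Draw $I\sim\alpha$ and $X\sim N_I$. Let $Y:=X+Z$ and $Y':=X+Z'$, with independent standard Gaussians $Z,Z'$. Using fresh randomness, draw $J$ from the conditional law of $I$ given $Y$. We define
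$$u:=s_J(Y')-s_I(Y').$$
We write $\pi_x$ for the law of $J$ when $X=x$.

**Lemma D.3.** *The following statements hold.*

1. *Given $(I,J,Y,Y')$, the vector $u$ is fixed and $X$ is Gaussian with precision $P_I+2\,\mathrm{Id}$.*
2. *$\mathbb E[u\mid X,J]=r_J(X)$ and $\mathbb E[u^\top B(X)u\mid X,J]\ge\|B(X)\|_F^2$.*
3. *$\mathbb Ee^{c\|u\|^2}\le e^{2D}$.*
4. *$\mathrm{TV}(\pi_x,\pi_y)\le\|x-y\|/2$.*

*Proof.* **Part 1** is Gaussian conjugacy, since $J$ depends only on $Y$ and fresh randomness.

**Part 2.** We have
$$u=r_J(X)-r_I(X)+(P_I-P_J)Z'.$$
Given $(X,J)$, the label $I$ has law $w(X)$, and $Z'$ is an independent standard Gaussian. So the conditional mean of $u$ is $r_J(X)$, and its conditional covariance dominates $B(X)$. Both claims follow.

**Part 3.** The law of $Y$ is $\sum_i\alpha_i\mathcal N(\mu_i,\Sigma_i+\mathrm{Id})$, which has the same complexity $D$. We mark its quantities with a tilde. Given $Y$, the labels $I,J$ are independent with law $\widetilde w(Y)$. By Lemma D.1,
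$$\mathbb Ee^{\widetilde\Delta_{IJ}(Y)/80}\le e^{2D}.$$

Given $I=i$ and $Y$, the vector $X$ is Gaussian with mean $m_i:=Y+\widetilde s_i(Y)$ and covariance at most $\mathrm{Id}$. This mean maximizes $\log N_i(x)-\|x-Y\|^2/2$, so $s_i(m_i)=\widetilde s_i(Y)$. Also $\widetilde P_i=\mathrm{Id}-(\mathrm{Id}+P_i)^{-1}$. These two identities give
$$u_0:=s_J(m_I)-s_I(m_I)=(\mathrm{Id}+P_J)\big(\widetilde s_J(Y)-\widetilde s_I(Y)\big),$$
$$P_I-P_J=(\mathrm{Id}+P_I)(\widetilde P_I-\widetilde P_J)(\mathrm{Id}+P_J).$$

Given $(I,J,Y)$, the vector $u=u_0+(P_I-P_J)(Y'-m_I)$ is Gaussian with mean $u_0$. Its covariance $Q$ satisfies $\|Q\|\le2$ and $\operatorname{tr}Q\le32\|\widetilde P_I-\widetilde P_J\|_F^2$. For $c\le1/16$,
$$\mathbb E[e^{c\|u\|^2}\mid I,J,Y]\le e^{2c\|u_0\|^2}\det(\mathrm{Id}-4cQ)^{-1/2}\le e^{2c\|u_0\|^2+4c\operatorname{tr}Q}\le e^{128c\,\widetilde\Delta_{IJ}(Y)}.$$
We take $c=1/(128\cdot80)$.

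**Part 4** follows from data processing and Pinsker's inequality for $\mathcal N(x,\mathrm{Id})$ and $\mathcal N(y,\mathrm{Id})$. ∎

### D.3 The key estimate

We measure how far one can move from $x$ before $\log p$ departs from its tangent plane.

**Definition D.4.** We define
$$\Gamma_x(h):=\log p(x+h)-\log p(x)-\langle s(x),h\rangle+\|h\|^2,$$
$$G_x(v):=\inf\{a>0:\Gamma_x(v/a)\le1\},\qquad\lambda(x):=\sum_j\pi_x(j)\,G_x(r_j(x)).$$

By Eq. (3), $\Gamma_x$ is 1-strongly convex. It vanishes at $0$ together with its gradient. So $\{\Gamma_x\le1\}$ is a compact convex neighborhood of $0$ inside the ball of radius $\sqrt2$. Its gauge $G_x$ is convex and positively homogeneous, and $G_x(v)\le a$ is equivalent to $\Gamma_x(v/a)\le1$.

**Lemma D.5.** *For all $x,v$, we have $G_x(v)\le10\sqrt{K(x)}\,\|v\|$.*

*Proof.* We have
$$\Gamma_x(h)\le\log\sum_iw_ie^{\|r_i\|^2/(160K)}+41K\|h\|^2\le\tfrac12+41K\|h\|^2,$$
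where the first step uses Eq. (4) and $\langle r_i,h\rangle\le\|r_i\|^2/(160K)+40K\|h\|^2$, and the second uses Eq. (7) and Jensen's inequality. The right side is at most $1$ when $\|h\|\le1/(10\sqrt K)$. ∎

**Lemma D.6 (Key estimate).** *We have $\mathbb E_p[\lambda^2+\|B\|_F^2]\le CD^{3/2}$.*

*Proof.* By convexity of $G_X$ and Part 2 of Lemma D.3,
$$\lambda(X)\le\mathbb E[G_X(u)\mid X].\tag{8}$$
Using the second claim of that part as well, it suffices to bound $\mathbb E[G_X(u)^2+u^\top B(X)u]$. The event $u=0$ contributes nothing, so put $v:=u/\|u\|$.

Let $\mathcal F$ be generated by $(I,J,Y,Y')$ and the projection of $X$ onto $v^\perp$. By Part 1 of Lemma D.3, we can write $X=x_0+Tv$, where $x_0$ is $\mathcal F$-measurable and $T$ is conditionally a centered Gaussian. Its variance is $(2+v^\top P_Iv)^{-1}\in[1/3,1/2]$.

Consider $\phi(t):=\log p(x_0+tv)+t^2$. In the notation of Lemma B.2,
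$$\phi''(T)\ge1+v^\top B(X)v,\qquad G_X(v)=1/\rho(T).$$
With $a:=\langle s_I(x_0),v\rangle$, we also have
$$\phi'(T)-a=(2-v^\top P_Iv)\,T-\langle r_I(X),v\rangle.$$
Therefore
$$\begin{aligned}
\mathbb E[G_X(u)^2+u^\top B(X)u]&\le C\,\mathbb E\Big[\|u\|^2\,\mathbb E[1+\|r_I(X)\|^2\mid\mathcal F]^{1/2}\Big]\\
&\le C\,(\mathbb E\|u\|^4)^{1/2}\,(1+\mathbb E_p\operatorname{tr}B)^{1/2}\\
&\le CD^{3/2},
\end{aligned}$$
where the first step applies Lemma B.2 conditionally on $\mathcal F$, the second is Cauchy–Schwarz, and the third uses Part 3 of Lemma D.3, Eq. (7) and $\mathbb E_pK\le2D$. ∎

## E Putting It All Together

### E.1 The Lipschitz modulus

**Lemma E.1.** *Let $L_0:=\lambda+\|B\|_F+\sqrt K$. Then $CL_0$ is a Lipschitz modulus of $s$.*

*Proof.* Fix $x,y$. Put $\eta:=\|x-y\|$ and $\Lambda:=3\max\{L_0(x),L_0(y)\}\ge3$.

**Step 1: distant points.** If $\eta>1/2$, Part 2 of Lemma D.1 gives $\|s(x)-s(y)\|\le C(\eta+\Lambda)\le C\Lambda\eta$. From now on we assume $\eta\le1/2$.

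**Step 2: a common reference component.** By Markov's inequality, the set of $j$ with $G_x(r_j(x))>\Lambda$ has $\pi_x$-mass at most $1/3$. The corresponding set for $y$ has $\pi_y$-mass at most $1/3$. By Part 4 of Lemma D.3, its $\pi_x$-mass is at most $1/3+1/4$. Hence some $j$ lies in neither set.

Put $a:=r_j(x)$, $b:=r_j(y)$ and $\tau:=1/\Lambda$. Then
$$\Gamma_x(\tau a)\le1,\qquad\Gamma_y(\tau b)\le1,\qquad\|\tau a\|,\|\tau b\|\le\sqrt2.$$

**Step 3: approximate co-coercivity.** Let $F:=\log p-\log N_j$. Then $\nabla F=-r_j$ and $\nabla^2F\succeq-\mathrm{Id}$. Moreover,
$$F(x+h)-F(x)-\langle\nabla F(x),h\rangle=\Gamma_x(h)-\|h\|^2+\tfrac12h^\top P_jh\le\Gamma_x(h).$$
Thus
$$F(x)-\tau\|a\|^2+1\ \ge\ F(x+\tau a)\ \ge\ F(y)-\langle b,x-y+\tau a\rangle-2,$$
where the first step takes $h=\tau a$ above, and the second uses $\nabla^2F\succeq-\mathrm{Id}$ and $\|x-y+\tau a\|\le2$.

Adding the same inequality with $x$ and $y$ exchanged gives
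$$\tau\|a-b\|^2\le\eta\|a-b\|+6.$$
So $\|a-b\|\le\Lambda\eta+\sqrt{6\Lambda}$. Since $s_j$ is 1-Lipschitz,
$$\|s(x)-s(y)\|\le(\Lambda+1)\eta+\sqrt{6\Lambda}.\tag{9}$$
If $\eta\ge\Lambda^{-1/2}$, this is at most $4\Lambda\eta$.

**Step 4: nearby points.** Suppose $\eta<\Lambda^{-1/2}$. Then Eq. (9) is at most $4\sqrt\Lambda$. Put
$$w:=w(x),\qquad w':=w(y),\qquad\theta_i:=s_i\big(\tfrac{x+y}2\big),\qquad v:=\sum_i(w_i'-w_i)\theta_i.$$
Each $\theta_i$ is within $\eta/2$ of both $s_i(x)$ and $s_i(y)$. Hence $\|v-(s(y)-s(x))\|\le\eta$, and we may assume $v\ne0$.

Because $\log N_i$ is quadratic, $w_i'\propto w_ie^{\langle\theta_i,y-x\rangle}$. Therefore
$$\kappa:=\mathrm{KL}(w\|w')+\mathrm{KL}(w'\|w)=\langle v,y-x\rangle\le\eta\|v\|\le5.$$
Jensen's inequality gives $\omega:=\sum_i\sqrt{w_iw_i'}\ge e^{-\kappa/2}$.

Let $f_i:=\langle\theta_i,v\rangle/\|v\|$. Under $w$, its standard deviation is at most $\|B(x)\|^{1/2}+\eta/2\le\sqrt\Lambda$. The same bound holds under $w'$. We conclude that
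$$\|v\|^2\le4\Lambda(e^\kappa-1)\le120\Lambda\kappa\le120\Lambda\eta\|v\|,$$
where the first step is Lemma B.3, the second uses $\kappa\le5$, and the third uses $\kappa\le\eta\|v\|$. Thus $\|s(x)-s(y)\|\le121\Lambda\eta$. ∎

*Proof of the upper bounds in Theorem 3.3 and Corollary 3.4.* Lemmas D.1 and D.6 give $\mathbb E_pL_0^2\le CD^{3/2}$. By Eq. (7), Eq. (8) and Lemma D.5,
$$L_0(X)\le86K(X)+5\,\mathbb E[\|u\|^2\mid X].$$
Cauchy–Schwarz, Jensen's inequality and Part 3 of Lemma D.3 then give $\mathbb E_pe^{L_0/C}\le e^{2D}$.

Lemmas B.1 and E.1 prove the theorem. For the corollary, take $\Omega$ to be a sublevel set of $L_0$, and apply Markov's inequality to either of the two moments. ∎

### E.2 Higher derivatives

*Proof of the upper bounds in Theorem 3.5.* For $m=2$, Eq. (3) gives $\|\nabla^2\log p\|\le L_0$. Since $B$ and $\bar P$ are positive semidefinite, $\|B-\bar P\|_F^2\le\|B\|_F^2+d$. Lemma D.6 now gives Eq. (2).

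Let $m\ge3$. By Eq. (7), for every $a>0$,
$$\sum_iw_i\,\xi_i^a\,\mathbf 1\{\xi_i>160K\}\le C_a\sum_iw_ie^{\xi_i/80-K}\le C_a.\tag{10}$$
Define the tensors
$$\mathcal T_{a,b}:=\sum_iw_i\,r_i^{\otimes a}\otimes(P_i-\bar P)^{\otimes b}.$$
Eq. (10) gives $\|\mathcal T_{a,b}\|_F\le C_{a,b}K^{(a+b)/2}$. For $a\ge2$, we have the better bound
$$\|\mathcal T_{a,0}\|_F^2=\sum_{i,j}w_iw_j\langle r_i,r_j\rangle^a\le(160K)^{a-2}\|B\|_F^2+C_a,\tag{11}$$
where the second step uses $|\langle r_i,r_j\rangle|\le\max\{\xi_i,\xi_j\}$ and Eq. (10).

Replacing $P_i$ by $P_i-\bar P$ in Eq. (4) changes only the quadratic term in $h$. Expanding the exponential and the logarithm shows that $\nabla^m\log p$ is a linear combination of symmetrized products $\bigotimes_l\mathcal T_{a_l,b_l}$ with $\sum_l(a_l+2b_l)=m$. The coefficients depend only on $m$.

A product with some $b_l\ge1$ has norm at most $C_mK^{(m-1)/2}$. In any other nonzero product all $a_l\ge2$, because $\mathcal T_{1,0}=0$. Applying Eq. (11) to one factor gives
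$$\|\nabla^m\log p\|_F\le C_m\big(K^{m/2-1}\|B\|_F+K^{(m-1)/2}\big).$$

On $\{K\le4D\}$, the right side is at most $C_mD^{m/2-1}L_0$, whose $L^q$ norm has the claimed order. On $\{K>4D\}$, it is at most $C_mK^{m/2}$, and
$$\mathbb E_p\big[K^{mq/2}\mathbf 1\{K>4D\}\big]\le C_{m,q}\,\mathbb E_pe^{K-2D}\le C_{m,q}.\qquad∎$$

### E.3 Level sets

*Proof of Proposition 3.6.* Let $Q_i:=(x-\mu_i)^\top P_i(x-\mu_i)\ge\|s_i\|^2$. Then $\sum_iw_ie^{Q_i/2}=M/p$. Jensen's inequality gives
$$\sum_iw_i\|s_i\|^2\le a^2,\qquad\text{where }a(x):=\sqrt{2\log(M/p(x))}.$$
Hence $\|s\|\le a$ and $\|\nabla s\|\le\max\{1,a^2\}$. The function $a$ is 1-Lipschitz, since $\nabla a=-s/a$ wherever $a>0$.

Put $A:=\max\{1,\sqrt{2\log(M/\gamma)}\}$. If $\|x-y\|\ge2/A$, then $\|s(x)-s(y)\|\le2A\le A^2\|x-y\|$. Otherwise $a\le A+1/A$ on the segment from $x$ to $y$, so $\|\nabla s\|\le A^2+3$ there. In both cases the constant is at most $4+2\log(M/\gamma)$. ∎

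## F Lower Bounds

### F.1 Reduction to the Hessian

Suppose $s$ is $\Lambda$-Lipschitz on a Borel set $\Omega$. At a Lebesgue density point of $\Omega$, every direction is a limit of directions to nearby points of $\Omega$. Hence $\|\nabla s\|\le\Lambda$ almost everywhere on $\Omega$.

Applying this to the sets $\{L\le\Lambda\}$ with rational $\Lambda$ shows that every Lipschitz modulus satisfies $L\ge\|\nabla^2\log p\|$ almost everywhere. It is therefore enough to bound derivatives from below.

### F.2 Two examples

**Lemma F.1.** *Let $a\ge2$ and $p=\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$. Then $(\log p)''\ge a^2/8$ with $p$-probability greater than $e^{-a^2}$.*

*Proof.* On $|x|\le1/a$, we have $(\log p)''=a^2\operatorname{sech}^2(ax)-1\ge0.41a^2-1\ge a^2/8$. This interval has mass at least $\frac2a(2\pi)^{-1/2}e^{-(a^2+1)/2}>e^{-a^2}$. ∎

The second example is a Gaussian random code with rate near capacity.

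**Lemma F.2.** *There is an absolute constant $n_0\ge2$ such that the following holds for every integer $n\ge n_0$. Some mixture on $\mathbb R^n$, with at most $e^n$ components of covariance $\mathrm{Id}$, satisfies*
$$\Pr_{X\sim p}\big[\|\nabla^m\log p(X)\|\ge c_mn^{m/2}\big]\ge c_m/\sqrt n\qquad\text{for every }m\ge2.$$

*Proof.* **Step 1: choosing the means.** Let $\kappa:=\frac n2\log2$ and $k_n:=\lceil e^{\kappa+11\sqrt n}\rceil$, which is at most $e^n$ for large $n$. Take equal weights and independent means $\mu_1,\dots,\mu_{k_n}\sim\mathcal N(0,\mathrm{Id})$. Let $X:=\mu_1+Z$ with $Z$ standard Gaussian, and put
$$\iota_j:=\kappa+\tfrac14\|X\|^2-\tfrac12\|X-\mu_j\|^2.$$
As a function of $\mu_1$, the quantity $e^{\iota_1}$ is the density of the law of $\mu_1$ given $X$, relative to $\mathcal N(0,\mathrm{Id})$.

The variable $\iota_1$ has mean $\kappa$ and variance at most $2n$. So $|\iota_1-\kappa|\le10\sqrt n$ with probability at least $0.98$. By Markov's inequality, with probability at least $0.96$ over $X$, this event has conditional probability at least $1/2$. For such $X$, a change of measure gives
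$$\Pr[\iota_j\ge\kappa-10\sqrt n\mid X]\ge\tfrac12e^{-\kappa-10\sqrt n}\qquad(j\ge2).$$
These events are conditionally independent, so one of them occurs with probability $1-o(1)$.

Also $\mathbb E\sum_{j\ge2}e^{\iota_j}=k_n-1$, so this sum is at most $e^{\kappa+12\sqrt n}$ with probability $1-o(1)$. Altogether, with probability at least $0.94-o(1)$,
$$\Big|\log\sum_{j\ne1}\frac{N_j(X)}{N_1(X)}\Big|\le22\sqrt n.\tag{12}$$

Let $v:=\mu_1/\|\mu_1\|$. With probability $1-o(1)$, we have $\|\mu_1\|/\sqrt n\in[0.99,1.01]$ and $\max_{j\ge2}|\langle\mu_j,v\rangle|\le0.89\sqrt n$. The latter is a union bound, using $0.89^2>\log2$. Thus, with probability at least $0.95-o(1)$,
$$|\langle Z,v\rangle|\le2,\qquad\gamma_j:=\frac{\langle\mu_1-\mu_j,v\rangle}{\sqrt n}\in[0.1,2]\quad\text{for all }j\ne1.\tag{13}$$

By symmetry and averaging, we can fix the means so that Eq. (12) and Eq. (13) hold together with probability at least $1/2$, when the label $1$ is replaced by a uniform label $I$.

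**Step 2: restriction to a line.** Condition on $I$ and on the component $Z^\perp$ of $Z$ orthogonal to $v$. The sample lies on the line $x(t):=\mu_I+Z^\perp+tv$, with $t$ standard Gaussian. On this line,
$$\log p(x(t))=\mathrm{const}-\frac{t^2}2+\log(1+R(t)),\qquad R(t):=\sum_{j\ne I}\frac{N_j(x(t))}{N_I(x(t))}=\sum_{j\ne I}b_je^{-\gamma_j\sqrt n\,t},$$
with constants $b_j>0$.

Call the line good if it contains a point satisfying Eq. (12) and Eq. (13). Good lines have probability at least $1/2$. On a good line, $\log R$ has slope at most $-0.1\sqrt n$, so $R(t_0)=1$ for some $|t_0|\le222$. Consequently
$$\log\big(1+R(t_0+z/\sqrt n)\big)=\chi_\nu(z):=\log\Big(1+\int e^{-\gamma z}\,\nu(d\gamma)\Big)$$
for a probability measure $\nu$ on $[0.1,2]$.

**Step 3: a large derivative near $t_0$.** The function $\chi_\nu$ is analytic and positive, and it tends to $0$ at $+\infty$. It is therefore not a polynomial, so $\max_{[-1,1]}|\chi_\nu^{(m)}|>0$.

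This maximum is continuous in $\nu$ for the weak topology, and the set of such $\nu$ is compact. Hence the maximum is bounded below uniformly in $\nu$. Also $\chi_\nu^{(m+1)}$ is uniformly bounded on $[-1,1]$. It follows that $|\chi_\nu^{(m)}|\ge c_m$ on a subinterval of length $c_m$.

On each good line, this gives an interval of length $c_m/\sqrt n$ inside $[-223,223]$ on which
$$|\partial_v^m\log p|\ge c_mn^{m/2}-\mathbf 1\{m=2\}.$$
The standard Gaussian density is bounded below on $[-223,223]$. Enlarging $n_0$ to absorb the last term proves the lemma. ∎

### F.3 Completing the lower bounds

Any example can be placed in a higher dimension by taking its product with a standard Gaussian. This does not change the number of components.

*Proof of the lower bounds in Theorems 3.3 and 3.5.* If $D_*\ge n_0$, apply Lemma F.2 with $n=\lfloor D_*\rfloor$. It gives
$$\big(\mathbb E_p\|\nabla^m\log p\|^q\big)^{1/q}\ge c_mD_*^{m/2-1/(2q)}.$$
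Lemma F.1 with $a^2=2q$ gives the lower bound $cq$ for $m=2$. The better of the two examples proves Theorem 3.3.

If $D_*<n_0$, the second example alone proves Theorem 3.3. The mixture of Lemma F.1 with $a=2$ then proves Theorem 3.5, because its log-density is not a polynomial. ∎

*Proof of the lower bound in Corollary 3.4.* Let
$$n:=\Big\lfloor\min\big\{D_*,\ (c_2D_*/(4\delta))^{2/3}\big\}\Big\rfloor.$$
If $n\ge n_0$, take the product of $\lfloor D_*/n\rfloor$ copies of the mixture in Lemma F.2. It has dimension at most $d$ and at most $k$ components.

Its Hessian is block diagonal with independent blocks. The norm is therefore at least $c_2n$ with probability at least
$$1-\exp\big(-c_2D_*/(2n^{3/2})\big)\ge1-e^{-2\delta}>\delta.$$
By Section F.1, $L_\delta(p)\ge c_2n$.

If $\log(1/\delta)\ge4$, Lemma F.1 with $a^2=\log(1/\delta)$ gives a mixture with $L_\delta(p)\ge\frac18\log(1/\delta)$. If $n<n_0$ or $\log(1/\delta)<4$, the corresponding term in the claim is bounded by a constant, and a standard Gaussian has $L_\delta(p)=1$. The best of these examples proves the claim. ∎

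## G Calculations for Application

*Proof of Theorem 5.1.* Apply Corollary 3.4 to $p_t$. It gives a set $\Omega$ with $p_t(\Omega)\ge1-\delta$ on which $s_t$ is $\Lambda$-Lipschitz. Each of $X$ and $X'$ lies outside $\Omega$ with probability at most $\delta+\epsilon$, which proves Part 1. Part 2 follows from Fact 6.1. ∎

*Proof of Theorem 5.2.* Let $(X_r)$ be the stationary Langevin diffusion for $p_t$. It does not explode, because $s_t$ is smooth and has linear growth. We have
$$\begin{aligned}
\mathrm{KL}\big(p_t\,\|\,\mathrm{law}(\widehat X_N)\big)&\le\frac N4\int_0^h\mathbb E\|s_t(X_r)-\widehat s(X_0)\|^2\,dr\\
&\le\frac N2\int_0^h\big(\epsilon_0^2+2r\,\mathbb E_{p_t}\|\nabla s_t\|_F^2\big)\,dr\\
&\le\frac{Nh}2\Big(\epsilon_0^2+\frac{h(d+CD^{3/2})}{\sigma_t^2}\Big),
\end{aligned}$$
where the first step uses data processing, the chain rule for KL divergence, stationarity, and Fact 6.2 on each time step. The second applies Fact 6.3 to each coordinate of $s_t$, and the third is Eq. (2). ∎
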